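\documentclass[aps,pra,10pt,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{shapes,arrows}
\tikzset{>=stealth',
 c/.style={draw,regular polygon,regular polygon sides=3,minimum height=2.8em,inner sep=0},
 q/.style={draw,circle,minimum height=2.4em,inner sep=0}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ot}{\otimes}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Which causal structures of up to six nodes need complex quantum theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum theory over the real numbers reproduces every Bell experiment, but it fails in an entanglement swapping experiment whose causal structure has seven nodes. We determine all causal structures of up to six nodes in which it fails. There is a unique smallest one, the unrelated confounders structure, which has two sources, three observed variables and no measurement settings. In general, a structure of up to six nodes separates real from complex quantum theory if and only if it has a classical-quantum gap and, after three elementary graph reductions, two of its sources still share a child. The main tool is a way of forcing a source to carry a prescribed random variable that works even when the usual method of recording the variable twice is unavailable.
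\end{abstract}
\maketitle

\section{Introduction}
A causal structure limits the correlations that can be observed, and the limits depend on the theory that governs its latent nodes. Khanna, Pusey and Colbeck~\cite{KPC}, building on~\cite{HLP,Fritz,VH,Lauand} and on announced work of others, completed the list of structures of up to six nodes in which quantum theory gives more correlations than classical theory. Their method, like that of Fritz~\cite{Fritz}, forces a Bell test to take place inside the structure. It uses one entangled source, and anything that one entangled source can do can also be done with real Hilbert spaces~\cite{MMG}. It therefore leaves open whether such small structures can see more of quantum theory than a Bell test sees.

Renou \emph{et al.}~\cite{Renou} showed that entanglement swapping produces correlations that have no real quantum model. Their causal structure has two sources, three outcomes and two settings. Later work has enlarged the separation~\cite{Sarkar,Batle}, but all the published separations that we know of use at least seven nodes. Necessary conditions for a causal structure to admit a separation are discussed in~\cite{Ying,Kam}.

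Here we give a necessary and sufficient condition for up to six nodes. Five nodes turn out to be enough, with no settings and no interventions. The structures $G_1$ and $G_2$ of~\cite{KPC} also qualify, so they support quantum correlations that no construction with a single entangled source can produce. All proofs are analytic and hold in arbitrary dimension.

\section{Real and complex quantum correlations within a causal structure}
A \emph{causal structure} is a directed acyclic graph whose nodes are observed or latent. As in the quantum models of~\cite{KPC}, latent nodes have no parents, and we also call them \emph{sources}. Observed variables take finitely many values, with no bound on how many.

\begin{definition}[Real and complex models]
A \emph{complex model} assigns to each source $A$ a state $\rho_A$ on a tensor product of separable Hilbert spaces, one \emph{share} for each child. To each observed node $Y$ and each value $\ell$ of its observed parents it assigns a POVM $\{Y^\ell_y\}_y$ on the shares of $Y$. Joint probabilities are given by $\tr[(\bigotimes_Y Y^\ell_y)(\bigotimes_A\rho_A)]$. A \emph{real model} is defined in the same way with real Hilbert spaces. The structure has a \emph{real-complex gap} if some distribution has a complex model but no real model.
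\end{definition}

We call $\ell$ the \emph{label} received by $Y$. Independent sources are represented by product states, as is usual for causal structures; see~\cite{HW} for the effect of weakening this. Classical models are diagonal real models, so a real-complex gap implies a classical-quantum gap. When excluding real models we may purify the sources and take all measurements to be projective. We write $\psi$ for the product of the source vectors, and $\av{\cdot}$ for the expectation in the vector under discussion.

\begin{definition}[Reductions]
A structure is \emph{reduced} if none of the following steps applies.
\begin{itemize}
\item[R1.] Delete a source that has at most one child, or whose children are all children of another single source.
\item[R2.] Suppose $Y$ has exactly one latent parent $A$, and every observed parent of $Y$ is a parent of every other child of $A$. Remove $A\to Y$ and add edges from $Y$ to the other children of $A$.
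\item[R3.] Delete an observed node that has all other observed nodes as parents.
\end{itemize}
\end{definition}
Each step removes a node or an edge leaving a source, so repeating them ends in a reduced structure.

\begin{figure}
\centering
\begin{tikzpicture}
\node[q](A) at (-1.2,0){$A$};
\node[q](B) at (1.2,0){$B$};
\node[c](E) at (-2.4,1.4){$E$};
\node[c](F) at (0,1.4){$F$};
\node[c](D) at (2.4,1.4){$D$};
\draw[->](A)--(E);\draw[->](A)--(F);
\draw[->](B)--(F);\draw[->](B)--(D);
\draw[->](F)--(E);\draw[->](F)--(D);
\end{tikzpicture}
\caption{The unrelated confounders structure $U$~\cite{Evans16}. Circles are latent and triangles are observed. Its classical-quantum gap was found in~\cite{Lauand}.}
\label{fig:U}
\end{figure}

\section{Results}
Our two theorems are the following.

\begin{theorem}\label{thm:U}
In the structure $U$ of Figure~\ref{fig:U} there is a distribution, with $F$ taking four values, that has a complex model and is not a limit of distributions with real models.
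\end{theorem}

\begin{theorem}\label{thm:six}
Let $G$ have at most six nodes and let $G'$ be a reduced structure obtained from it by R1--R3. Then $G$ has a real-complex gap if and only if it has a classical-quantum gap and two sources of $G'$ share a child. The structures $G'$ for which this happens are those of Table~\ref{tab}. In particular, $U$ is the only structure of at most five nodes with a real-complex gap.
\end{theorem}

We prove Theorem~\ref{thm:U} in this section and Theorem~\ref{thm:six} in the next. Each separating distribution comes from a complex strategy that we call \emph{ideal}. An ideal source gives its children a common random symbol and qubit pairs in the state $\Phi=(|00\rangle+|11\rangle)/\sqrt2$. We say that the holder of one half \emph{predicts} an observable on the other half when it measures the transpose, which gives the same result.

Write $\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices. If $F$ shares one pair with $E$ and one with $D$, a Bell measurement by $F$ leaves $E$ and $D$ in a joint eigenvector of the three operators $\sigma_k\ot\sigma_k$. Their product is $-1$, so at least one eigenvalue is $-1$. We say that $F$ \emph{swaps} if it makes this measurement and outputs the least such $k$. If $E$ and $D$ then both measure $\sigma_k$, they disagree with certainty.

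The idea is that real models cannot do this once each side is known to measure three anticommuting observables. To certify that in $U$ we need something to play the part of a setting. In~\cite{Fritz,KPC} this is a variable recorded by two nodes, but in $U$ the nodes $E$ and $D$ could simply copy any record from $F$. Instead we choose the distribution so that $F$ has no freedom left with which to influence the symbols that $E$ and $D$ report.

We need three definitions.

\begin{definition}[Frame]
Real symmetric contractions $a_1,a_2,a_3$ form a \emph{frame} for a nonzero vector $\xi$ if $\av{a_k}=0$ and $(a_ka_l+a_la_k)w\xi=2\delta_{kl}\,w\xi$ for all $k,l$ and every word $w$ in $a_1,a_2,a_3$.
\end{definition}

\begin{definition}[Probes and tests]
Consider a node $Y$ and one of its sources in an ideal strategy. A \emph{probe} is a label of $Y$ together with a set of outcomes whose ideal effect is a projector on that source. In the \emph{test} $(\ell,\ell',T)$, where $\ell\ne\ell'$ and $T$ is a projector, the partner of $Y$ predicts $T$, and $Y$ receives the label $\ell$ if the result is yes and $\ell'$ otherwise. The \emph{full list} of tests uses all pairs of labels and the following $T$: the identity, the ideal projectors of probes, and $\frac12(1+(\sigma\pm\sigma')/\sqrt2)$ for anticommuting Pauli observables $\sigma,\sigma'$ reported by $Y$.

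In a real model each probe is represented by a projector. A unit vector \emph{passes} the test if there is an effect $M$, commuting with all measurements of $Y$, such that $\av M$, $\av{MV}$ and $\av{(1-M)V'}$ take their ideal values for all probes $V$ with label $\ell$ and $V'$ with label $\ell'$.
\end{definition}

For later use, the next definition lets the centre send different labels $f$ to $E$ and $f'$ to $D$. In $U$ we have $f=f'$.

\begin{definition}[Grid distribution]
Fix labels $0,\dots,m$, qubit measurements for $E$ and $D$ on each label, and $r$ \emph{tasks}, that is, procedures by which the centre chooses $(f,f')$ using its qubits. Let $\Delta$ be a set of $2m+r$ powers of two and let $n>2\max\Delta$ be prime. Assign two elements of $\Delta$ to each label $\ell\geq1$ and one to each task. The sources $A$ and $B$ carry symbols $i,j\in\mathbb Z_n$, each with the distribution $q$ chosen below. In the cell $(i,j)$ the centre performs the task assigned to $j-i$, or sends the label assigned to $j-i$ to both sides. If $j-i\notin\Delta$ it sends $0$ to both sides. The nodes $E$ and $D$ output $i$ and $j$ respectively, along with their measurement results.
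\end{definition}

Let $S_\ell$ be the set of cells in which the centre is simply told to send $\ell$. The set $S_0$ contains the diagonal. For $\ell\ge1$, the set $S_\ell$ is a connected $2$-regular bipartite graph on rows and columns. On a connected bipartite graph, the linear map from edge weights to pairs of marginals with equal totals is onto. Hence, for every $q$ near enough to uniform, each $S_\ell$ supports a distribution with both marginals equal to $q$. We fix such a $q$ with distinct entries and $\max_iq_i<2\min_iq_i$. Note that every task occurs in every row and in every column.

The proof is divided into four lemmas. The first is the standard rigidity of the CHSH inequality~\cite{CHSH}, applied to three observables as in~\cite{Bowles}. The second rests on the same property of real states as~\cite{Renou,Batle}. The third uses the dummy settings familiar from the instrumental scenario~\cite{VH}. The fourth is the new ingredient, and starts from the equality case of a bound of Evans~\cite{Evans12}.

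\begin{lemma}\label{lem:chsh}
Let $\xi$ be a unit vector and $a,a',G_+,G_-$ real symmetric contractions, with $G_\pm$ commuting with $a,a'$ and $\av{(a\pm a')G_\pm}=\sqrt2$. Then $a^2\xi=a'^2\xi=\xi$ and $(aa'+a'a)\xi=0$. If this holds for each pair among $a_1,a_2,a_3$, with all the $G_\pm$ commuting with all three, then these form a frame for $\xi$.
\end{lemma}

\begin{lemma}\label{lem:swap}
Let $a_k$ and $b_k$ be frames for $\xi_A\in\cH_A$ and $\xi_B\in\cH_B$, and put $\xi=\xi_A\ot\xi_B$. There are no effects $M_1,M_2,M_3$, commuting with both frames, such that $\sum_kM_k\xi=\xi$ and
\begin{equation}\label{eq:swap}
M_k(1+a_kb_k)\xi=0\qquad(k=1,2,3).
\end{equation}
\end{lemma}
We will sometimes obtain~\eqref{eq:swap} by adding the two equations
\begin{equation}\label{eq:swap2}
M_k(1+sa_k)(1+sb_k)\xi=0\qquad(s=\pm1).
\end{equation}

\begin{lemma}\label{lem:tests}
Suppose $\xi$ passes the full list of tests for $Y$.
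\begin{enumerate}
\item[(a)] If a probe $V$ has ideal projector $T$, then $V\xi=M\xi$ for each test of $T$ that involves its label. Hence $V\xi$ depends only on $T$.
\item[(b)] Observables of $Y$ that are ideally anticommuting Pauli observables anticommute on $\xi$. Three that are ideally $\sigma_1,\sigma_2,\sigma_3$ form a frame for $\xi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:grid}
Suppose a grid distribution is reproduced by a real unit vector $\psi=\psi_A\ot\psi_B$, projective measurements of $E$ on $\cH_A$ and of $D$ on $\cH_B$, and a POVM $\{F_{ff'}\}$ commuting with them. Then there are unit vectors $\xi_A^i$ and $\xi_B^j$ such that the distribution conditioned on $(i,j)$ is given by the same measurements on $\xi_A^i\ot\xi_B^j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chsh}]
By Cauchy--Schwarz both vectors $(a\pm a')\xi$ have squared norm at least $2$. The sum of these squared norms is $2\|a\xi\|^2+2\|a'\xi\|^2\le4$. Equality therefore holds throughout, giving $a^2\xi=a'^2\xi=G_\pm^2\xi=\xi$ and $(a\pm a')\xi=\sqrt2G_\pm\xi$. Hence $(a+a')^2\xi=2\xi$, which proves the first claim.

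For the second, we have $a_k\xi=G_k\xi$ for a symmetric $G_k$ commuting with $a_1,a_2,a_3$. Any word therefore acts on $\xi$ like an operator in their commutant, so the relations pass from $\xi$ to $w\xi$. Finally $G_l^2\xi=\xi$, so for $l\neq k$ we get $\av{a_k}=\av{G_la_kG_l}=\av{a_la_ka_l}=-\av{a_k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let $\Pi=\prod_k\frac12(1+a_kb_k)$. The factors may be reordered when $\Pi$ acts on $\xi$, so~\eqref{eq:swap} gives $M_k\Pi\xi=0$ for each $k$, and thus $\av\Pi=0$. On the other hand, in a real vector a word and its reverse have the same expectation. Reversal changes the sign of $a_ka_l$ for $k\ne l$, and of $a_1a_2a_3$, so these have expectation zero. Expanding the product then gives $\av\Pi=1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
The tests with $T=1$ show that every probe has its ideal expectation. In any test, therefore, $\av{MV}$ and $\av{MV'}$ are both ideal. In~(a) this gives $\av M=\av V=\av{MV}$, and so $\|(M-V)\xi\|^2\le\av M-2\av{MV}+\av V=0$. Two probes with the same ideal projector occur in a common test of it. For~(b), apply Lemma~\ref{lem:chsh} with $G_\pm=2M-1$ taken from the tests of $\frac12(1+(\sigma\pm\sigma')/\sqrt2)$.
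\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $P^\ell_i$ and $R^\ell_j$ be the projectors for $E$ reporting $i$ and $D$ reporting $j$ on label $\ell$. For $(i,j)\in S_\ell$,
\begin{equation}\label{eq:evans}
q_iq_j=\av{F_{\ell\ell}P^\ell_iR^\ell_j}\le\av{P^\ell_i}\av{R^\ell_j}.
\end{equation}
Take logarithms and average over a distribution on $S_\ell$ with both marginals $q$. This gives
\[
\sum_iq_i\log\frac{q_i}{\av{P^\ell_i}}+\sum_jq_j\log\frac{q_j}{\av{R^\ell_j}}\le0 .
\]
Both terms are relative entropies, so $\av{P^\ell_i}=q_i$ and $\av{R^\ell_j}=q_j$. Thus~\eqref{eq:evans} is an equality, and $P^\ell_iR^\ell_j\psi$ is fixed by $F_{\ell\ell}$ and annihilated by the other effects. Such vectors with different labels are orthogonal. So for $\ell\geq1$,
\begin{equation}\label{eq:orth}
\av{P^\ell_iP^0_{i'}}\av{R^\ell_jR^0_{j'}}=0
\end{equation}
whenever $(i,j)\in S_\ell$ and $j'-i'\notin\Delta$.

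Fix $\ell\ge1$ and a row $i$, and let $(i,j_1)$ and $(i,j_2)$ be its cells in $S_\ell$. Let $J$ be the set of $j'$ for which $\av{R^\ell_{j_1}R^0_{j'}}$ or $\av{R^\ell_{j_2}R^0_{j'}}$ is nonzero. It is nonempty because $\sum_{j'}R^0_{j'}=1$. If it were a single point $j'$, then
\[
q_{j_1}+q_{j_2}=\av{(R^\ell_{j_1}+R^\ell_{j_2})R^0_{j'}}\le\sqrt{(q_{j_1}+q_{j_2})q_{j'}},
\]
contradicting $\max q<2\min q$. Hence $|J|\ge2$.

By~\eqref{eq:orth}, any $i'$ with $\av{P^\ell_iP^0_{i'}}\ne0$ satisfies $J-i'\subseteq\Delta$. The nonzero differences of elements of $\Delta$ are all distinct modulo $n$, so there is only one such $i'$. Call it $\pi(i)$; then $\av{P^\ell_iP^0_{\pi(i)}}=q_i$. Since $\sum_i\av{P^\ell_iP^0_{i'}}=q_{i'}>0$ for every $i'$, the map $\pi$ is onto. It is therefore a permutation with $q_{\pi(i)}=q_i$, and so it is the identity. It follows that $\|(P^\ell_i-P^0_i)\psi\|^2=q_i-2q_i+q_i=0$.

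The same argument applies to columns. The vectors $\xi^i_A=P^\ell_i\psi_A/\sqrt{q_i}$ and $\xi^j_B=R^\ell_j\psi_B/\sqrt{q_j}$ thus do not depend on $\ell$, and they have the required property.
\end{proof}

To \emph{average} an operator $O$ over a unit vector $\eta$ of one source means to form the partial matrix element $\langle\eta|O|\eta\rangle$. This maps effects to effects and contractions to contractions, and preserves commutation with operators on the remaining sources.

\begin{proof}[Proof of Theorem~\ref{thm:U}]
Take the grid distribution with $m=3$ in which $E$ and $D$ measure $\sigma_k$ on label $k\geq1$. The tasks are the swap and the full lists of tests for $E$ and for $D$, all run by $F$. This has a complex model by construction.

Suppose it is reproduced as in Lemma~\ref{lem:grid}, and fix a cell $(i,j)$ whose task is the swap. Each test for $E$ occurs in some cell $(i,j')$. Averaging the effects of $F$ over $\xi_B^{j'}$ shows that $\xi^i_A$ passes it. By Lemma~\ref{lem:tests}, the three observables $a_k$ of $E$ form a frame for $\xi_A^i$. Column $j$ shows in the same way that the observables $b_k$ of $D$ form a frame for $\xi^j_B$. In the cell $(i,j)$ the output of $F$ is some $k\geq1$, and $E$ and $D$ disagree. The positive operator $F_k(1+a_kb_k)$ thus has expectation zero in $\xi_A^i\ot\xi_B^j$ and annihilates it, contradicting Lemma~\ref{lem:swap}.

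Now suppose the distribution is only a limit of real ones. Along a subsequence the expectations of all words in the measurement projectors converge. The GNS construction realises the limit on a real Hilbert space, with the measurements of different nodes commuting. Expectations factorise between words of $E$ and words of $D$. The cyclic subspace generated by these words is therefore a tensor product $\cH_A\ot\cH_B$ in which the state is a product vector. Compressing the projectors of $F$ to this subspace gives a POVM commuting with the measurements of $E$ and $D$, which is the situation just excluded.
\end{proof}

\section{Other causal structures}
Consider a structure with two sources $A$ and $B$. We call an observed node \emph{central} if it is a child of both, an \emph{end} if it is a child of exactly one, and \emph{free} if it is a child of neither. Ends belonging to different sources are \emph{opposite}. Up to exchanging $A$ and $B$, we write $E$ for an end of $A$, $D$ for an end of $B$, $F$ and $F'$ for central nodes and $X$ for a free node.

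\begin{table}[t]
\begin{tabular}{r|p{7.3cm}}
1 & Two nonadjacent opposite ends have a common central ancestor.\\
2 & The triangle: three observed nodes, a source for each pair, and no other edges.\\
3 & Observed nodes $D,E,F,F'$, and no edges between them except $F\to E$ and $F'\to D$.\\ \hline
4 & $F$ has no children.\\
5 & $X\to D$, $F\to E$, possibly $X\to E$, and no others.\\
6 & $X\to D\to E$, $X\not\to E$, and $F$ has no observed parent.\\
7 & $X\to F\to D\to E$ and $X\not\to E$.\\
8 & $X\to D\to F\to E$, possibly $D\to E$, and no others.\\
9 & $X\to D\to F\to E$, $X\to E$, and no others.\\
10 & $X\to F\to D\to E$, $X\to E$, and no others.
\end{tabular}
\caption{The reduced structures of at most six nodes with a real-complex gap. All but Case~2 have two sources. In Cases 4--10 the observed nodes are $D,E,F,X$, and the conditions concern the edges between them after edges into $X$ are removed. The structures $G_1$ and $G_2$ of~\cite{KPC} belong to Case~4.}
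\label{tab}
\end{table}

Theorem~\ref{thm:six} is a consequence of the next three lemmas.

\begin{lemma}\label{lem:red}
Steps R1--R3 do not change whether a structure has a real-complex gap, or whether it has a classical-quantum gap. A structure in which no two sources share a child has no real-complex gap.
\end{lemma}

\begin{lemma}\label{lem:list}
A reduced structure of at most six nodes in which two sources share a child either has no classical-quantum gap or appears in Table~\ref{tab}.
\end{lemma}

\begin{lemma}\label{lem:cases}
Every reduced structure in Table~\ref{tab} has a real-complex gap.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
The steps are versions of those in~\cite{HLP,Evans16}, and the argument is the same for classical, real and complex models. In R1 the deleted source can be absorbed into its child or into the larger source. In R3 the deleted node can sample any conditional distribution given the rest, so a distribution has a model exactly when its marginal does.

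In R2, no other child of $A$ is an ancestor of $Y$, so the new graph is acyclic. Given an old model, let $Y$ sample its outcome $y$ privately from its label $\ell$. Let $A$ supply the conditional state of the other children for every pair $(\ell,y)$. They know $(\ell,y)$ and use the matching copy. Conversely, given a new model, let $A$ distribute a table containing a value $y$ for each $\ell$.

If no two sources share a child, probabilities are products of one trace for each source and conditional probabilities for the free nodes. Each trace is reproduced by the real operators
\[
\tfrac12(\rho\ot Q^{\ot N}+\bar\rho\ot\bar Q^{\ot N}),\qquad M\ot Q+\bar M\ot\bar Q
\]
in place of the state $\rho$ and the effects $M$, where $Q=(1+\sigma_2)/2$ and each of the $N$ children receives one extra qubit~\cite{MMG}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
With three or more sources, R1 leaves three observed nodes and one source for each pair. If there is an edge $D\to E$, the source of $D,F$ can choose $d$, and the source of $E,F$ can choose $(e,f)$ for every $d$. Every distribution is then classical. Otherwise we are in Case~2.

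With two sources there is a central node and, by R1, an end of each source. Suppose first that there is no free node. If all opposite ends are adjacent, the earliest end in a topological order is a parent of all ends opposite to it. When its source chooses its value, every node learns that value. We can repeat this with the remaining nodes until one source reaches them all, so every distribution is classical (see also~\cite{HLP,Bellot}). Otherwise take nonadjacent opposite ends. By R2 every end has an observed parent, and hence a central ancestor. If the two have a common one we are in Case~1. If not, we have $F\to E$ and $F'\to D$. Any further edge would create a cycle or a common central ancestor, so this is Case~3.

It remains to treat the observed nodes $D,E,F,X$. In each theory the distributions have the form $K(x|\ell)P(def|x)$. Here $K$ is an arbitrary conditional distribution for $X$ given its label, and $P$ comes from the structure with the edges into $X$ removed. When $K$ is uniform, the product determines $P$. We may therefore remove these edges and work with $P(def|x)$. By R2 each end has an observed parent that is not a parent of $F$. By R3 no end has three observed parents.

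If neither end is a descendant of $F$, we are in Case~4. If only $E$ is, then $F\to E$, $X\to D$ and $X\not\to F$. When $D\not\to F$ we get Case~5 if $D\not\to E$, and Case~6 if $D\to E$. When $D\to F$ we get Case~8 if $X\not\to E$, and Case~9 if $X\to E$.

Finally suppose both ends are descendants of $F$. If they are nonadjacent we are in Case~1. Otherwise we may assume $F\to D\to E$. Suppose $X$ is a parent of neither $F$ nor $D$, or of both $D$ and $E$. Then $A$ can choose $f$ (for each $x$, if $X\to F$), after which $D$ and $E$ know enough to sample their own values in turn. So there is no classical-quantum gap. The other possible sets of children of $X$ are $\{D\}$, which is Case~6, $\{F\}$ and $\{F,D\}$, which are Case~7, and $\{F,E\}$, which is Case~10.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cases}]
In each case we give an ideal strategy and assume that it has a real model. Values of $X$ are called \emph{contexts}. A node outputs a constant wherever nothing else is specified. We group the cases by method, starting with three that reduce to Theorem~\ref{thm:U}.

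\smallskip\noindent\emph{Case 1.}
Use the strategy of Theorem~\ref{thm:U}, with $F$ the common ancestor. Let $D$ and $E$ append $f$ to their outputs, let all other descendants of $F$ output $f$, and let the remaining nodes be constant. In the real model, apply the projectors to $\psi$ in topological order. Each additional node has only one possible outcome when its turn comes, so its projector can be omitted. The labels of $D$ and $E$ are functions of $f$, and we obtain a real model in $U$.

\smallskip\noindent\emph{Case 5.}
Use the same strategy, but let $D$ take its label from $x\in\{0,1,2,3\}$. The measurement of $F$ does not depend on $x$ or $d$. Substituting $x=f$ in the measurements of the ends gives a real model in $U$.

\smallskip\noindent\emph{Case 7.}
In one context use the strategy of Theorem~\ref{thm:U}, with $D$ passing $f$ on to $E$. For each $f$ add a label $\hat f$, on which $D$ outputs only $\hat f$ and $E$ makes the same measurement as on $f$. Add a context in which $F$ always outputs $\hat f$. For each outcome $e$ of that measurement, add a context in which $F$ predicts whether $e$ will occur, and outputs $f$ if so and $\hat f$ if not.

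Let $V_e$ be the projector of $E$ on label $\hat f$. In the last context the calculation of Lemma~\ref{lem:tests}(a) gives $F_f\psi=V_e\psi_A\ot\psi_B$. Every output $d$ that $D$ can ideally give on $f$ occurs in this context, and is always followed by $e$. Hence $E^{f,d}_eV_e\psi_A=V_e\psi_A$. As this holds for every $e$, we get $E^{f,d}_e\psi_A=V_e\psi_A$. The dependence of $E$ on the rest of $d$ can thus be removed, and the first context gives a real model in $U$.

\smallskip\noindent\emph{Case 4.}
We may assume $E\not\to D$. By R2 we have $X\to D$ and $X\not\to F$. Moreover either $X\to E$, or $D\to E$ and $D\not\to F$, in which case we let $D$ append $x$ to its output. Either way both ends know $x$ and no label of $F$ contains it.

The sources carry uniform symbols $i$ and $j$, each of which is $0$ or one of the observables $\sigma_k$ and $(\sigma_k\pm\sigma_l)/\sqrt2$. The node $F$ outputs $(i,j)$. In addition it swaps in the cell $(0,0)$, predicts $O$ for $E$ in the cell $(0,O)$, and predicts $O$ for $D$ in the cell $(O,0)$, and reports the result. A context is a pair of projectors, one for each end, taken from the identity, the indicators of symbols and the $(1+s\sigma_k)/2$. Each end measures its projector and outputs whether it clicks.

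We use only the measurement that $F$ makes when both ends click. Let $E^x$ and $D^x$ be the corresponding projectors of the ends. In a context where one end always clicks, its projector fixes $\psi$. If the other end clicks on one symbol, its projector acts on $\psi$ like the projector for $F$ reporting that symbol. Conditioning on the report $(i,j)$ therefore leaves a product vector $\xi^i_A\ot\xi^j_B$.

Let $a_k=2E^x-1$ for $x=((1+\sigma_k)/2,1)$. The cells $(0,O)$ and Lemma~\ref{lem:chsh} show that the $a_k$ form a frame for $\xi_A^0$. In the cell $(0,\sigma_k)$ the observable of $F$ acts on the state like $a_k$. Define a frame $b_k$ for $\xi_B^0$ in the same way.

Now let $x$ ask both ends for $(1+s\sigma_k)/2$. In the cell $(0,\sigma_k)$ double clicks occur and imply the prediction $s$, so $E^x(1-sa_k)\xi^0_A=0$. Thus $E^x\xi^0_A=E^x\eta$, where $\eta=\frac12(1+sa_k)\xi^0_A$ has squared norm $1/2$. The same holds for $D$. In the cell $(0,0)$ a double click has probability $1/4$, which forces $E^x\xi_A^0=\eta$, and likewise for $D$. In that cell a double click excludes the result $k$. This is~\eqref{eq:swap2}, and Lemma~\ref{lem:swap} gives a contradiction.

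\smallskip\noindent\emph{Case 2.}
Let $A$, $B$ and $F$ behave as in Case~4. The third source $C$ gives a uniform $k\in\{1,2,3\}$ to $E$ and $D$, which both measure $\sigma_k$. Following~\cite{Fritz}, each symbol is output by both nodes that receive it.

Write $E_i$, $F_i$ and so on for the projectors of these records. The vector $E_i\psi=F_i\psi$ has both $\psi_B$ and $\psi_C$ as factors, so it equals $\alpha_i\ot\psi_B\ot\psi_C$. Define $\beta_j$ and $\gamma_k$ similarly. Then $F_iF_j\psi=D_jF_i\psi=\alpha_i\ot\beta_j\ot\psi_C$, and hence $F_iF_jE_k\psi=\alpha_i\ot\beta_j\ot\gamma_k$. Normalise these vectors.

Let $a_k$ be the average over $\gamma_k$ of the $\pm1$ observable $\hat E$ of $E$. By Lemma~\ref{lem:chsh} the $a_k$ form a frame for $\alpha_0$. Since $\|a_k\alpha_0\|=1$, we have $\hat E(\alpha_0\ot\gamma_k)=a_k\alpha_0\ot\gamma_k$. The same holds for $D$, and the cell $(0,0)$ gives~\eqref{eq:swap}.

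\smallskip\noindent\emph{Case 6.}
Let $F$ make a Bell measurement and output whether the result is $\Phi$, an event $*$ of probability $1/4$. The node $E$ measures $\sigma_k$ when $d=k$. The contexts are the full list of tests for $E$, run by $D$ as if the two shared $\Phi$.

In the real model put $\xi=2F_*\psi$ and use the measurements that the ends make when $f=*$. Lemma~\ref{lem:tests} gives a frame $a_k$ for $\xi$, and symmetric involutions $b_k$ of $D$ with $b_k\xi=a_k\xi$. It follows that each triple preserves the support of the reduced state of $\xi$ on its share, and anticommutes there. Let $a_0$ and $b_0$ project onto these supports, and redefine the triples to vanish outside them. Then $\Pi=\prod_{k=1}^3\frac12(a_0b_0+a_kb_k)$ is a projector that fixes $\xi$.

Now take expectations in $\psi$. Write $\av{a_k}=\av{a_0}ru_k$, with $u\in\mathbb R^3$ a unit vector and $0\le r\le1$. Choose $c\in[0,1]$ with $r=2c/(1+c^2)$, and put $S=a_0-c\sum_ku_ka_k$. Anticommutation gives $\av{Sa_kS}=0$ for $k=1,2,3$, and $\av{S^2}=\av{a_0}(1+c^2-2cr)\le1$. Expanding as in Lemma~\ref{lem:swap},
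\[
\|\Pi S\psi\|^2=\av{S^2}\av{b_0}/8\le1/8 .
\]
But $\langle\xi|\Pi S|\psi\rangle=\langle\xi|S|\psi\rangle=\frac12\langle\xi|S|\xi\rangle=\frac12$, so the same quantity is at least $1/4$.

\smallskip\noindent\emph{Preparation for Cases 8--10.}
Here one of $D,F$ has $X$ as its only observed parent, and is itself the only observed parent of the other, which we call the child. The node $E$ will measure a Pauli observable selected by its label. Let $\cT$ be its full list of tests. The source $B$ carries a qubit pair and a uniform symbol $j\in\{0\}\cup\cT$. The child has labels $k=1,2,3$ on which it reports $(j,\sigma_k)$, and further labels given below. The contexts include the full list of tests for the child on $B$.

By Lemma~\ref{lem:tests}(a), the ideal projector $T$ of any probe of the child determines a vector $v(T)$. It is produced from $\psi$ both by a projector of $D$ and by a projector of $F$. Let $b_k$ be the observable of $D$ that corresponds in this way to $\sigma_k$. Since the child measures $j$ and $\sigma_k$ jointly, there are vectors $\beta_t$ summing to $\psi_B$ with
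\begin{equation}\label{eq:v}
\begin{split}
v(j=t)&=\psi_A\ot\beta_t,\\
v(j=0,\sigma_k=s)&=\psi_A\ot\tfrac12(1+sb_k)\beta_0 .
\end{split}
\end{equation}
The child's observables form a frame for $\psi$ by Lemma~\ref{lem:tests}(b). So do its parent's, which act on $\psi$ in the same way and commute with them. The relations pass to $v(j=0)$, because a projector of $F$ produces it. The second line of~\eqref{eq:v} has the same norm for both signs, so the $b_k$ have mean zero in $\beta_0$ and form a frame for it. In each case we now derive~\eqref{eq:swap2} for $\xi=\psi_A\ot\beta_0$.

\smallskip\noindent\emph{Case 8.}
Let $E$ measure $\sigma_k$ when $f=k$. Give $F$ a label $*$ on which it swaps if $j=0$ and runs the test $t$ if $j=t\in\cT$. In the context where $D$ outputs $*$ exactly when $j=t$, that output leaves the vector $\psi_A\ot\beta_t$. So $\psi_A$ passes all tests for the measurements that $E$ uses when $d=*$, and these give a frame $a_k$. In the context where $D$ outputs $*$ if $j=0$ and $\sigma_k=s$, and outputs $k$ otherwise, the joint result $d=*$, $f=k$, $e=s$ never occurs. By~\eqref{eq:v} this is~\eqref{eq:swap2} with $M_k=F^*_k$.

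\smallskip\noindent\emph{Case 9.}
Keep these labels and give $F$ one more for each $t\in\cT$, on which it runs the test $t$ if $j=t$ and outputs $\perp$ otherwise. Add contexts $x=(k,s)$. In them $D$ outputs $t$ if $j=t\in\cT$. If $j=0$ it outputs $*$ when $\sigma_k=s$ and $k$ when $\sigma_k=-s$.

Each output of $D$ other than $*$ implies a probe of $F$ that has the same probability. Its projector thus produces the corresponding vector in~\eqref{eq:v}, and by subtraction so does the projector of $*$. The tests in $\cT$ therefore run on the same vectors, with the same effects of $F$, in all these contexts. By Lemma~\ref{lem:tests}, the observables $a^x_1,a^x_2,a^x_3$ of $E$ form a frame for $\psi_A$, and their action on $\psi_A$ does not depend on $x$. Equation~\eqref{eq:swap2} follows as in Case~8.

\smallskip\noindent\emph{Case 10.}
Now $E$ has labels $\ell=(k,s)$, on which it measures $\sigma_k$. Give $D$ labels $(t,\ell)$ for $t\in\cT$, on which it outputs $\ell$ if $j=t$. Give it also labels $(0,k)$, on which, if $j=0$, it measures $\sigma_k$ with result $s$ and outputs $(k,s)$. In both cases it outputs $\perp$ if $j$ has a different value. Add one context in which $F$ reads $j$. If $j=t\in\cT$ it runs the test $t$ and outputs $(t,\ell)$. If $j=0$ it swaps and outputs $(0,k)$.

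In this context $\perp$ never occurs. By~\eqref{eq:v}, the probability of $f=(t,\ell)$ and $e$ is $\|F_fE^\ell_e(\psi_A\ot\beta_t)\|^2$, and for each $t$ these probabilities sum to $\|\beta_t\|^2$. Hence $\psi_A$ passes all tests in $\cT$. Lemma~\ref{lem:tests} gives a frame $a_k$ such that the observables of $E$ on both labels $(k,\pm1)$ act on $\psi_A$ like $a_k$. The outputs $(0,k)$ likewise account for all of $\psi_A\ot\beta_0$. The result $f=(0,k)$, $d=(k,s)$, $e=s$ never occurs, which is~\eqref{eq:swap2}.

\smallskip\noindent\emph{Case 3.}
Here $F$ cannot tell $D$ what to measure, so we make $F'$ supply a label that $F$ cannot anticipate. Use a grid distribution with $m=5$. The node $F$ shares one pair with each end, and $B$ supplies two extra pairs to $D$ and $F'$. Write $\zeta_1,\zeta_2$ for $\sigma_3$, and $\chi_1,\chi_2$ for $\sigma_1$, on the extra qubits of $D$. On labels $0,\dots,3$ the node $D$ reports $(\zeta_1,\zeta_2)$, read as a number $z\in\{0,\dots,3\}$. On labels $4$ and $5$ it reports $(\zeta_1,\chi_2)$ and $(\chi_1,\zeta_2)$. On label $k\in\{1,2,3\}$ each end also reports $\sigma_k$ on the qubit it shares with $F$.

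There are three kinds of task. In the first, $F$ runs a test for $E$ and $f'=0$. In the second, $F'$ runs a test for the extra qubits of $D$ and $f=0$. In the third, $F'$ predicts $z$ and outputs it, while $F$ either swaps, or predicts one of the $(\sigma_k\pm\sigma_l)/\sqrt2$ for $D$ and outputs $1$ or $2$ accordingly.

Apply Lemma~\ref{lem:grid} and fix a swap cell, with vector $\xi_A\ot\xi_B$. Its row shows that the observables $a_k$ of $E$ form a frame for $\xi_A$. Its column shows, after averaging over $A$, that each probe of the extra qubits acts on $\xi_B$ like an effect on the share of $B$ held by $F'$. These probes therefore preserve the support $\mathcal S$ of the reduced state of $\xi_B$ at $D$. By Lemma~\ref{lem:tests} they define involutions $\zeta_1,\zeta_2,\chi_1,\chi_2$ on $\mathcal S$, independent of the label, such that $\chi_r$ anticommutes with $\zeta_r$ and commutes with the other $\zeta$.

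On label $k$, multiply the observable that $D$ reports for $\sigma_k$ by its projector for $z=k$, and let $W_k$ be the compression of the product to $\mathcal S$. Put
\[
b_k=\sum_{R\in\{1,\chi_1,\chi_2,\chi_1\chi_2\}}R^{\mathsf T}W_kR .
\]
The four terms are supported on the four joint eigenspaces of $\zeta_1,\zeta_2$, so $b_k$ is a symmetric contraction. Each $R$ satisfies $R\xi_B=G\xi_B$ for a contraction $G$ on the share of $F'$, and $G^{\mathsf T}G\xi_B=\xi_B$ because $\|G\xi_B\|=1$. Thus, in every cell of the column,
\[
\av{Ob_k}=4\av{OW_k}
\]
for all operators $O$ on the shares of $E$ and $F$.

In a task of the third kind, $f'=k$ implies $z=k$, and both projectors have expectation $1/4$, so they act alike on the state. Hence, when $O$ represents a function of the outputs of $E$ and $F$, $4\av{OW_k}$ is its observed correlation with the result of $D$, given $f'=k$. So the $b_k$ have the ideal correlations of the $\sigma_k$. By Lemma~\ref{lem:chsh} they form a frame for $\xi_B$, and the swap cell gives~\eqref{eq:swap}.
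\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
By Lemma~\ref{lem:red} we may replace $G$ by $G'$, and there is no real-complex gap unless two sources share a child. If two do, Lemmas~\ref{lem:list} and~\ref{lem:cases} show that $G'$ has neither gap, or lies in Table~\ref{tab} and has both. The only structure in the table with fewer than six nodes is $U$. Every reduction step deletes a node or creates a free one, so no other structure of at most five nodes reduces to $U$.
\end{proof}

\section{Conclusion}
For up to six nodes, the only obstacles to a real-complex gap are the evident ones: all quantum correlations are classical, or the structure reduces to one in which no two sources meet. The smallest structure that avoids both has five nodes. The separating distributions need at least two quantum sources, since the simulation in Lemma~\ref{lem:red} also works when all sources but one are classical. Thus every structure in Table~\ref{tab} supports correlations beyond those obtained by embedding one Bell test.

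Theorem~\ref{thm:U} tolerates a positive amount of noise, but our alphabets are very large and we have not estimated the tolerance. A small example with an explicit inequality would be needed for an experiment. We have also not classified structures with seven or more nodes, where further reductions may be required.

\end{document}
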